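\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\g}{\mathfrak g}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fu}{\mathfrak u}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Highest-weight eigenfunctions and geodesic orbit manifolds]
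{Products of highest-weight eigenfunctions and compact geodesic orbit manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a compact normal homogeneous space, products of highest-weight functions are Laplace eigenfunctions. This fact was recently used to build saturating potentials for bilinear Schr\"odinger equations. We determine the geometries in which it has an analogue. A closed connected Riemannian manifold carries, for some compact connected group of isometries, a multiplicatively closed family of highest-weight eigenfunctions whose translates span a dense subspace of $L^2$ if and only if every geodesic is an orbit of a one-parameter group of isometries. Homogeneity is part of the conclusion. We also obtain a Freudenthal formula for every compact geodesic orbit space, parametrize the $G$-geodesic orbit metrics on $G/K$, for compact connected $G$, by quadratic invariants of a finite group, and extend the saturating families to these metrics. The main step constructs Killing fields from the frequencies of logarithmic gradient flows.
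\end{abstract}

\maketitle

\section{Introduction and main results}

Let $(M,m)$ be a closed connected Riemannian manifold of positive dimension, with Laplace--Beltrami operator $\Delta$. For complex-valued functions, let $\Gamma(f,h):=\langle\nabla f,\nabla h\rangle_m$, extended bilinearly. Since
\begin{equation}\label{eq:product}
\Delta(fh)=f\Delta h+h\Delta f+2\Gamma(f,h),
\end{equation}
the product of two eigenfunctions is an eigenfunction exactly when $\Gamma(f,h)\in\C fh$. The operation $\Gamma$ also generates the phases that can be approximated in small time by the equation
\begin{equation}\label{eq:Sch}
i\partial_t\psi=\Big(-\Delta+V+\sum_{j=1}^p u_j(t)W_j\Big)\psi,
\end{equation}
where $V\in L^\infty(M,\R)$, $W_j\in C^\infty(M,\R)$, and the real controls $u_j$ are piecewise constant. This generation is explicit when $\Gamma$ reduces to multiplication on enough functions. Our purpose is to identify the manifolds on which this happens for highest-weight functions.

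\subsection{Literature review}
On a compact normal homogeneous space $G/K$, highest-weight functions $f,h$ of weights $\alpha,\beta$ satisfy the \emph{interaction identity}
\begin{equation}\label{eq:normal}
\Gamma(f,h)=-\langle\alpha,\beta\rangle_*\,fh,
\end{equation}
where $\langle\cdot,\cdot\rangle_*$ comes from the bi-invariant metric of $G$. Parada \cite{Par26} deduced from \eqref{eq:normal} explicit finite families of potentials for which \eqref{eq:Sch} is approximately controllable in small time, using the transport method of \cite{BP25}. Other finite families exist on every closed connected manifold \cite{BDP26}. In \cite[Remark~4.2]{Par26}, the algebraic argument is traced to three properties: invariance under a group, finite generation of the highest-weight algebra, and the interaction identity. The last one is derived from the Casimir operator, and this is where the metric is required to be normal.

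This suggests the following question: \emph{which Riemannian manifolds have enough highest-weight eigenfunctions whose products are again eigenfunctions?} We show that they are exactly the geodesic orbit manifolds of Kowalski and Vanhecke \cite{KV91}. This class contains the naturally reductive spaces and the weakly symmetric spaces \cite{BKV97}. We refer to \cite{BN20} for its theory and to \cite{AN09,CNN23} for classifications under additional assumptions.

Several earlier works are close to ours. A Freudenthal formula for naturally reductive spaces is given in \cite{AH25}. Families of eigenfunctions on which $\Gamma$ is a multiple of the product are the eigenfamilies of \cite{GS08}, generalized in \cite{MR24}; highest-weight vectors are used to produce them in \cite{HM26}. Geometric information carried by products of eigenfunctions is studied in \cite{SS26,GS26}. In particular, \cite{GS26} constructs metrics on $S^7$ that are not locally homogeneous and share an eigenbasis with the round metric.

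On the algebraic side, the geodesic orbit property means that the kinetic energy Poisson commutes with all invariant functions on $T^*M$; see \cite{Jov11}. Knop \cite{Kn90,Kn94a,Kn94b} described the centres of the algebras of invariant symbols and invariant differential operators in terms of a little Weyl group. Together, these results offer another route to Theorem~\ref{thm:identity} and Proposition~\ref{prop:cone} below, although we have not seen these consequences stated. Our proofs are direct. The main contributions are Theorems~\ref{thm:main} and~\ref{thm:generators}. There the Laplacian need not be central, and additional isometries have to be constructed.

\subsection{Main results}
Let $G$ be a compact connected Lie group acting on $M$ by isometries, and set $(\mathcal L_af)(x):=f(a^{-1}x)$. Fix a maximal torus, with Lie algebra $\ft$, a set $\Phi^+$ of positive roots, and an invariant inner product $\langle\cdot,\cdot\rangle_*$ on $\g^*$. A \emph{highest-weight function} is a highest-weight vector of a finite-dimensional irreducible subrepresentation of $C^\infty(M,\C)$.

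\begin{definition}[Multiplicative system]
A multiplicative system for $G$ is a set $\cM$ of highest-weight functions, each of them an eigenfunction of $\Delta$, such that $\cM$ is closed under products and the $G$-translates of its elements span a dense subspace of $L^2(M,\C)$.
\end{definition}

\begin{definition}[Geodesic orbit property]
The metric $m$ is $G$-geodesic orbit, or $G$-g.o., if every geodesic has the form $\tau\mapsto\exp(\tau Z)x$ with $Z\in\g$ and $x\in M$. The manifold is a g.o.\ manifold if this holds for the identity component of its isometry group.
\end{definition}

Any two points are joined by a geodesic, so $G$ is transitive when $m$ is $G$-g.o. Tori are allowed to be trivial.

\begin{theorem}[Characterization of g.o.\ manifolds]\label{thm:main}
Let $(M,m)$ be a closed connected Riemannian manifold, and let $G$ be a compact connected Lie group acting by isometries, not necessarily transitively. There is a multiplicative system for $G$ if and only if $m$ is $(G\times S)$-g.o.\ for some torus $S$ of isometries commuting with $G$. In particular, $(M,m)$ admits a multiplicative system for some $G$ if and only if it is a g.o.\ manifold.
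\end{theorem}

In the remaining statements, $M=G/K$ with $K$ closed, and $m$ is any $G$-invariant metric. As in \cite{Par26}, let $\cR=\bigoplus_\alpha\cR_\alpha$ be the algebra of $G$-finite functions, decomposed into isotypic components, and let $\cR^+=\bigoplus_\alpha\cR^+_\alpha$ be the subalgebra spanned by the highest-weight functions. Set $\Lambda_M:=\{\alpha:\cR_\alpha\neq0\}$. Write $\fa^*\subset\ft^*$ for the real span of $\Lambda_M$ and $\mathcal C_M$ for the convex cone that it generates. Finally, set
\[
\Phi_M:=\{\gamma\in\Phi^+:\langle\alpha,\gamma\rangle_*\neq0\text{ for some }\alpha\in\Lambda_M\},
\qquad 2\rho_M:=\sum_{\gamma\in\Phi_M}\gamma .
\]

\begin{theorem}[Interaction identity and spectrum]\label{thm:identity}
For a $G$-invariant metric $m$ on $G/K$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item The metric $m$ is $G$-g.o.
\item The Laplacian acts as a scalar on every isotypic component $\cR_\alpha$.
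\item $\Gamma(f,f)\in\C f^2$ for every highest-weight function $f$.
\item There is a real symmetric bilinear form $Q$ on $\fa^*$ such that
\begin{equation}\label{eq:Q}
\Gamma(f,h)=-Q(\alpha,\beta)fh,\qquad f\in\cR_\alpha^+,\quad h\in\cR_\beta^+.
\end{equation}
\end{enumerate}
In this case $\rho_M\in\fa^*$, and $-\Delta$ acts on $\cR_\alpha$ by the scalar
\begin{equation}\label{eq:Freudenthal}
c_\alpha=Q(\alpha,\alpha+2\rho_M).
\end{equation}
\end{theorem}

Saturation only requires the identity on one family of generators, and the constants need not depend on the weights alone. This weaker condition is still rigid.

\begin{theorem}[Interaction identity on generators]\label{thm:generators}
For a $G$-invariant metric $m$ on $G/K$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item The algebra $\cR^+$ is generated by nonconstant highest-weight functions $q_1,\dots,q_s$ such that
\begin{equation}\label{eq:C}
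\Gamma(q_i,q_j)=-C_{ij}q_iq_j,\qquad C_{ij}\in\C,\quad 1\le i,j\le s.
\end{equation}
\item The metric is $(G\times S)$-g.o.\ for some torus $S$ of isometries commuting with $G$.
\end{enumerate}
\end{theorem}

The forms that occur in \eqref{eq:Q} are described by a finite group $W_M\subset GL(\fa^*)$. It is defined in Section~\ref{sec:identity} and does not depend on the metric.

\begin{proposition}[The cone of g.o.\ metrics]\label{prop:cone}
The map $m\mapsto Q$ is a bijection from the $G$-g.o.\ metrics on $G/K$ onto the $W_M$-invariant real quadratic forms on $\fa^*$ that are positive on $\mathcal C_M\setminus\{0\}$. It is linear in the dual metric.
\end{proposition}

Equation \eqref{eq:Sch} is \emph{$L^2$-STAC} if every unit vector of $L^2(M,\C)$ can be steered arbitrarily close to every other one in arbitrarily small time. Regard $C$ as a bilinear form on $\C^s$, with standard basis $e_1,\dots,e_s$, and write $q^\nu:=q_1^{\nu_1}\cdots q_s^{\nu_s}$.

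\begin{corollary}[Saturation on g.o.\ spaces]\label{cor:control}
Under the equivalent conditions of Theorem~\ref{thm:generators}, the set
\[
\mathcal J:=\{\nu\in\N_0^s\setminus\{0\}:C(\nu-e_j,e_j)=0\text{ whenever }\nu_j>0\}
\]
is finite. Let $\mathcal W$ be the real span of $1$ and of the real and imaginary parts of $\mathcal L_aq^\nu$, for $a\in G$ and $\nu\in\mathcal J$. If $W_1,\dots,W_p$ is a basis of $\mathcal W$, then \eqref{eq:Sch} is $L^2$-STAC for every $V\in L^\infty(M,\R)$.
\end{corollary}

\subsection{Heuristic ideas}
Identity \eqref{eq:C} says that every combination $\sum_jt_j\log q_j$ solves a complex eikonal equation. Its gradient lines are therefore complex geodesics. We show that, up to translation, a generic complex geodesic arises in this way, and that $G$-finite functions are finite sums of exponentials along it. For the functions in one irreducible representation, the average of the frequencies is a conserved quantity. This average turns out to be linear in the initial velocity, so it defines a Killing field. The delicate point is that these fields account for all the dependence of $C$ that the weights of $G$ do not explain. We prove this by locating the poles, in the parameter $t$, of the amplitudes of the exponentials.

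The rigid rotor illustrates the role of $S$. Let $M=G=SO(3)$ and $-\Delta=a_1P_1^2+a_2P_2^2+a_3P_3^2$, where $a_i>0$ and the $P_i$ are the body-fixed angular momenta. Then $\cR^+=\C[z^2,zw,w^2]$, where $z,w$ are suitable matrix entries on $SU(2)$. If $a_1=a_2$, the monomial $z^{\ell+k}w^{\ell-k}$ has eigenvalue
\[
a_1\ell(\ell+1)+(a_3-a_1)k^2,
\]
so the monomials form a multiplicative system. When $a_3\ne a_1$, the metric is not $G$-g.o., and one has to add the rotations about the axis of the body. If the $a_i$ are distinct, only finitely many isometries commute with $G$, and $-\Delta$ has the three eigenvalues $a_i+a_j$ on the component $\ell=1$. Hence no choice of generators satisfies \eqref{eq:C} for an asymmetric rotor.

\section{Preliminaries}\label{sec:prelim}

In Sections~\ref{sec:prelim}--\ref{sec:Killing}, $M=G/K$ and $o:=1K$.

\subsection{Complexification and the moment map}
The algebra $\cR$ is the coordinate ring of the smooth irreducible affine variety $X:=G_\C/K_\C$, and $\cR^+$ is generated by finitely many nonconstant highest-weight functions; see \cite[Proposition~2.2 and its proof]{Par26}. One has $T_xX=T_xM\otimes\C$ for $x\in M$. The sets $M$ and $T^*M$ are Zariski dense in $X$ and $T^*X$, and invariant tensors on $M$ extend to invariant regular tensors on $X$. All invariant metrics have the same divergence operator, since their volume measures are proportional.

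We identify $Z\in\g_\C$ with the complex vector field $d\mathcal L(Z)$. These fields preserve invariant tensors and have zero divergence. For $\gamma\in\Phi^+$, let $E_\gamma$ and $F_\gamma$ be root vectors for $\gamma$ and $-\gamma$. Our conventions are
\[
[Z,E_\gamma]=i\gamma(Z)E_\gamma,\qquad Zf=i\alpha(Z)f,\qquad E_\gamma f=0,
\qquad Z\in\ft_\C,\quad f\in\cR_\alpha^+.
\]
Weights are extended by zero on the root spaces. The moment map
\[
\mu:T^*X\to\g_\C^*,\qquad \mu(\xi)(Z):=\xi(Z),
\]
is equivariant. Let $H(\xi):=\langle\xi,\xi\rangle_m$ and let $\vec H$ be its Hamiltonian vector field. Since $\vec H$ is $G$-invariant,
\begin{equation}\label{eq:go}
m\text{ is $G$-g.o.}\iff \vec H(\xi)\text{ is tangent to }G\cdot\xi\text{ for every }\xi\in T^*M.
\end{equation}

\subsection{Logarithmic differentials}
Fix nonconstant generators $q_j\in\cR_{\alpha_j}^+$, $1\le j\le s$, of $\cR^+$. Let $X^\circ\subset X$ be the set where none of them vanishes and let $A$ be its coordinate ring. The Laurent monomials $q^\nu$, $\nu\in\Z^s$, span the subalgebra $A^+\subset A$ annihilated by all the $E_\gamma$. For $t\in\C^s$, set
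\[
\theta_t:=\sum_jt_j\frac{dq_j}{iq_j},\qquad \alpha(t):=\sum_jt_j\alpha_j,\qquad N:=\{t\in\C^s:\alpha(t)=0\}.
\]
Each $\theta_t$ is a closed one-form on $X^\circ$. We call $t\mapsto\langle\alpha(t),\gamma\rangle_*$, $\gamma\in\Phi_M$, the \emph{root forms}. They are nonzero linear forms and vanish on $N$. Let $\Omega\subset\C^s$ be the set where none of them vanishes, and let $\cO$ be its coordinate ring.

The weight $\sum_j\alpha_j$ is dominant, and $\Phi_M$ consists of the positive roots that are not orthogonal to it. Hence $\fu:=\operatorname{span}\{E_\gamma:\gamma\in\Phi_M\}$ is the nilradical of a parabolic subalgebra $\mathfrak p$. Set $U:=\exp\fu$. The roots of the Levi factor are orthogonal to $\Lambda_M$. Thus every highest-weight function is an eigenvector of $\mathfrak p$, and the $U$-invariants of $\cR$ are exactly $\cR^+$.

The next two lemmas are versions of the local structure theorem \cite{BLV86} and of a density result of Knop \cite{Kn94a}. We include the proofs because the dependence on $t$ matters later.

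\begin{lemma}\label{lem:local}
Let $\mathfrak p^\perp\subset\g_\C^*$ be the annihilator of $\mathfrak p$.
\begin{enumerate}[\rm(a)]
\item One has $\mu(\theta_t(x))\in\alpha(t)+\mathfrak p^\perp$. For $t\in\Omega$, this affine space is a single $U$-orbit.
\item The algebra $A\otimes\cO$ is generated over $A^+\otimes\cO$ by the functions $y_\gamma(x,t):=\theta_t(F_\gamma)(x)$, $\gamma\in\Phi_M$.
\item At every point of $X^\circ$, the vectors $E_\gamma$, $\gamma\in\Phi_M$, form a basis of $\bigcap_j\ker dq_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion in (a) holds because the $q_j$ are eigenvectors of $\mathfrak p$. Use exponential coordinates on $U$ and the coordinates $\eta\mapsto\eta(F_\gamma)$ on $\alpha(t)+\mathfrak p^\perp$, and order $\Phi_M$ by height. The polynomial map $u\mapsto\Ad^*(u)\alpha(t)$ is then triangular, and its diagonal coefficients are nonzero constant multiples of the root forms. It is therefore bijective for $t\in\Omega$, and its inverse is polynomial with coefficients in $\cO$. This proves (a).

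Composing this inverse with $(x,t)\mapsto\mu(\theta_t(x))$ gives a $U$-equivariant regular map $X^\circ\times\Omega\to U$, whose coordinates belong to $\cO[y_\gamma:\gamma\in\Phi_M]$. If $\Sigma$ is the fibre over the identity, then $X^\circ\times\Omega\simeq U\times\Sigma$, and the coordinate ring of $\Sigma$ is $(A\otimes\cO)^U=A^+\otimes\cO$. This gives (b). For fixed $t\in\Omega$, the same argument gives $X^\circ\simeq U\times\operatorname{Spec}A^+$. The $dq_j$ span the cotangent spaces of the second factor, and (c) follows.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $\mathcal N:=\{\theta_t(x):x\in X^\circ,\ t\in\C^s\}$. Then $G_\C\cdot\mathcal N$ contains a nonempty Zariski open subset of $T^*X$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}(c), $\mathcal N$ is the zero set of the submersion $T^*X^\circ\to\fu^*$, $\xi\mapsto\mu(\xi)|_\fu$. Fix $t\in\Omega$. By Lemma~\ref{lem:local}(a), there is $\xi\in\mathcal N$ with $\mu(\xi)=\alpha(t)$. At $\xi$, the derivative of $\mu(\cdot)(E_{\gamma'})$ along the action of $F_\gamma$ is $\pm\alpha(t)([F_\gamma,E_{\gamma'}])$. For $\gamma,\gamma'\in\Phi_M$, these numbers form an invertible diagonal matrix. The orbit of $\xi$ is thus transverse to $\mathcal N$. Since $T^*X$ is irreducible, the map $G_\C\times\mathcal N\to T^*X$ is dominant.
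\end{proof}

It follows that the rational map
\[
\Xi:G_\C\times\C^s\dashrightarrow T_o^*X,\qquad \Xi(g,t):=g^{-1}\cdot\theta_t(go),
\]
is dominant. Let $\cP$ be the polynomial ring of $T_o^*X$ and let $\mathbb K$ be its fraction field. Through $\Xi$, we regard $\mathbb K$ as a subfield of $\mathbb L:=\C(G_\C\times\C^s)$. Polynomials in $t$ also belong to $\mathbb L$.

\begin{lemma}[Descent]\label{lem:descent}
Let $r\in\C[t]$ be homogeneous of degree $d$. If $r$ belongs to $\mathbb K$ and is integral over $\cP$, there is a unique $G_\C$-invariant function $P$ on $T^*X$, homogeneous polynomial of degree $d$ on the fibres, such that $P(\theta_t(x))=r(t)$. Conversely, if such a function exists, then $r\in\cP$.
\end{lemma}

\begin{proof}
The ring $\cP$ is integrally closed, so $r=P_o\circ\Xi$ with $P_o\in\cP$. The map $\Xi$ is dominant and linear in $t$, and $\Xi(gk,t)=k^{-1}\cdot\Xi(g,t)$ for $k\in K_\C$. Hence $P_o$ is homogeneous of degree $d$ and $K_\C$-invariant. Its invariant extension is $P$. Uniqueness follows from Lemma~\ref{lem:dense}, and the converse follows by restriction to $T_o^*X$.
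\end{proof}

\section{The interaction identity on geodesic orbit spaces}\label{sec:identity}

We first allow $H$ to be any $G$-invariant complex quadratic form on $T^*M$. It defines $\nabla f:=H(df,\cdot)$, $\Gamma(f,h):=H(df,dh)$ and $\Delta:=\dv\nabla$, and \eqref{eq:product} remains valid.

We will use the following observation. Let $f$ be a highest-weight function of weight $\alpha\neq0$. At a maximum point of $|f|$ on $M$, the covector $\xi_f:=df/(if)$ is real. It is nonzero, since $\mu(\xi_f)|_\ft=\alpha$. Moreover,
\begin{equation}\label{eq:max}
\Gamma(f,f)=-cf^2\quad\Longrightarrow\quad c=H(\xi_f).
\end{equation}

\begin{proposition}\label{prop:algebraic}
For such a form $H$, conditions {\rm(ii)}, {\rm(iii)} and {\rm(iv)} of Theorem~\ref{thm:identity} are equivalent, where $Q$ is now allowed to be complex. They imply $\rho_M\in\fa^*$ and \eqref{eq:Freudenthal}. If $H$ is real, then $Q$ is real.
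\end{proposition}

\begin{proof}
If $f\in\cR_\alpha^+$, then $f^2\in\cR_{2\alpha}^+$. Thus (ii) implies (iii) by \eqref{eq:product}.

Assume (iii). Applying it to $f$, $h$ and $fh$ shows that $\Gamma(f,h)\in\C fh$ for all highest-weight functions $f,h$. For fixed $h$, every nonzero vector of $\cR_\alpha^+$ is then an eigenvector of $f\mapsto\Gamma(f,h)/h$, so this map is scalar. By symmetry, $-\Gamma(f,h)/(fh)$ depends only on the two weights. The Leibniz rule makes it biadditive on the monoid $\Lambda_M$, and it extends to a bilinear form $Q$ on $\fa^*$. This is (iv). If $H$ is real, then $Q$ is real by \eqref{eq:max} and polarization.

Assume (iv), and let $f=q^\nu$, $\nu\in\N_0^s$, have weight $\alpha$. Choose $Z\in\ft_\C$ with $i\beta(Z)=Q(\alpha,\beta)$ for all $\beta\in\fa^*$. The vector field $Y:=f^{-1}\nabla f+Z$ annihilates every $q_j$. By Lemma~\ref{lem:local}(c), $Y=\sum_{\gamma\in\Phi_M}b_\gamma E_\gamma$ on $X^\circ$. Since $f^{-1}\nabla f$ is $U$-invariant,
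\[
-i\gamma(Z)E_\gamma=[E_\gamma,Y]=\sum_{\gamma'\in\Phi_M}\big((E_\gamma b_{\gamma'})E_{\gamma'}+b_{\gamma'}[E_\gamma,E_{\gamma'}]\big),
\qquad\gamma\in\Phi_M.
\]
The brackets on the right belong to $\fu$ and have no component along $E_\gamma$. Hence $E_\gamma b_\gamma=-i\gamma(Z)$. Computing $\dv Y$ from both expressions for $Y$ gives
\[
\frac{\Delta f}{f}+Q(\alpha,\alpha)=\dv Y=\sum_{\gamma\in\Phi_M}E_\gamma b_\gamma=-2i\rho_M(Z).
\]
For $f=1$, this shows that $\rho_M$ vanishes on the annihilator of $\fa^*$, so $\rho_M\in\fa^*$. In general, it gives $-\Delta f=Q(\alpha,\alpha+2\rho_M)f$. The translates of the monomials of weight $\alpha$ span $\cR_\alpha$, which proves (ii) and \eqref{eq:Freudenthal}.
\end{proof}

By polarization and the Leibniz rule, \eqref{eq:Q} is equivalent to
\begin{equation}\label{eq:HQ}
H(\theta_t(x))=Q(\alpha(t),\alpha(t)),\qquad x\in X^\circ,\quad t\in\C^s.
\end{equation}

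\begin{proof}[Proof of Theorem~\ref{thm:identity}]
In view of Proposition~\ref{prop:algebraic}, it remains to prove that (ii) implies (i) and that (i) implies \eqref{eq:HQ}.

Assume (ii). Invariant differential operators preserve the spaces $\cR_\alpha$, so they commute with $\Delta$. By averaging, every invariant function on $T^*M$ that is a homogeneous polynomial on the fibres is the principal symbol of such an operator. It therefore Poisson commutes with $H$. These functions separate the $G$-orbits, since the invariant polynomials of the compact group $K$ separate its orbits in $T_o^*M$. The geodesic flow thus preserves each $G$-orbit, and (i) follows from \eqref{eq:go}.

Assume (i). Let $d_0$ be the largest dimension of a $G_\C$-orbit in $T^*X$, and let $\mathcal U$ be the invariant Zariski open set where it is attained. By \eqref{eq:go}, the fields of the action together with $\vec H$ have rank at most $d_0$ on $T^*M$. By Zariski density, this holds on $T^*X$. Hence $\vec H$ is tangent to the orbits in $\mathcal U$. Equivalently, for each $\xi\in\mathcal U$ there is $Z\in\g_\C$ such that
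\[
d_\xi H(v)=d_\xi\mu(v)(Z),\qquad v\in T_\xi(T^*X).
\]
As $H$ is invariant, $Z$ annihilates the tangent space to the coadjoint orbit at $\mu(\xi)$. Consequently, $d_\xi H(v)=0$ whenever $d_\xi\mu(v)$ is tangent to that orbit.

Consider the function $(x,t)\mapsto H(\theta_t(x))$. By Lemma~\ref{lem:dense}, the conditions $t\in\Omega$ and $\theta_t(x)\in\mathcal U$ define a nonempty Zariski open subset of $X^\circ\times\C^s$. If $x$ varies, or if $t$ varies in a direction of $N$, then $\mu(\theta_t(x))$ stays in one coadjoint orbit by Lemma~\ref{lem:local}(a). The derivatives of our function in these directions vanish on that open set, and hence everywhere. The function therefore depends only on $\alpha(t)$. It is quadratic in $t$, which gives \eqref{eq:HQ}.
\end{proof}

We now define $W_M$. Let $\fa$ be the real dual of $\fa^*$, embedded in $\mathbb L$ by composition with $t\mapsto\alpha(t)$. Identify $\g^*$ with $\g$ and choose a faithful representation of $G$. The characteristic polynomial of $-i\mu(\Xi(g,t))$ in this representation has coefficients in $\cP$. By Lemma~\ref{lem:local}(a), its roots are the forms $\langle\lambda,\alpha(t)\rangle_*$, where $\lambda$ runs over the weights of the representation. These forms span $\fa$. Thus the elements of $\fa$ are integral over $\cP$, and $\mathbb K(\fa)/\mathbb K$ is a finite Galois extension. Its group $W_M$ permutes these roots, so it acts faithfully and linearly on $\fa$ and on $\fa^*$.

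\begin{proof}[Proof of Proposition~\ref{prop:cone}]
A complex quadratic form $Q$ is $W_M$-invariant exactly when $Q(\alpha(t),\alpha(t))\in\mathbb K$. By Lemma~\ref{lem:descent}, relation \eqref{eq:HQ} therefore defines a linear isomorphism between these forms and the invariant complex forms $H$ that satisfy the conditions of Proposition~\ref{prop:algebraic}. Condition (ii) is stable under conjugation of $H$, because complex conjugation permutes the isotypic components. Since real forms $H$ give real forms $Q$, it follows that $H$ is real if and only if $Q$ is real.

It remains to compare the positivity conditions. By \eqref{eq:normal}, the dual $H_0$ of the normal metric corresponds to $\langle\cdot,\cdot\rangle_*$. If $H\ge\varepsilon H_0$ with $\varepsilon>0$, then \eqref{eq:max} gives $Q(\alpha,\alpha)\ge\varepsilon\langle\alpha,\alpha\rangle_*$ on $\Lambda_M$, and hence on $\mathcal C_M=\sum_j\R_{\geq0}\alpha_j$.

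Conversely, suppose that $Q$ is positive on $\mathcal C_M\setminus\{0\}$. This cone is closed, so $Q(\alpha,\alpha)\ge2\varepsilon\langle\alpha,\alpha\rangle_*$ on it for some $\varepsilon>0$. By \eqref{eq:Freudenthal}, the eigenvalues associated with $H-\varepsilon H_0$ are bounded below. Thus, for some constant $c$,
\[
\int_M(H-\varepsilon H_0)(df,d\bar f)\ge-c\int_M|f|^2,\qquad f\in C^\infty(M,\C).
\]
Take $f=\chi e^{i\tau\varphi}$, with $\chi,\varphi$ real and smooth, and let $\tau\to\infty$. We obtain $H\ge\varepsilon H_0$. So $H$ is the dual of a metric, which is $G$-g.o.\ by Theorem~\ref{thm:identity}.
\end{proof}

\begin{remark}
This construction of $W_M$ is Knop's construction of the little Weyl group of $X$. That group is generated by reflections \cite{Kn90,Kn94a}, and its computation is the subject of \cite{Los10}. Neither fact is needed here.
\end{remark}

\begin{remark}\label{rem:Berger}
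The form $Q$ need not be positive definite. On $S^{2n-1}=SU(n)/SU(n-1)$, $n\ge3$, the algebra $\cR^+$ has one linear and one antilinear generator, and $2\rho_M=(n-1)(\alpha_1+\alpha_2)$. Add $\kappa$ times the square of the Hopf field to the dual of the round metric, with $\kappa>-1$. For $\alpha=a\alpha_1+b\alpha_2$, one finds
\[
Q(\alpha,\alpha)=(a+b)^2+\kappa(a-b)^2,\qquad c_\alpha=(a+b)(a+b+2n-2)+\kappa(a-b)^2.
\]
This is the familiar spectrum of the Berger spheres, and $Q$ is indefinite for $\kappa<0$.
\end{remark}

\section{Killing fields from the interaction identity}\label{sec:Killing}

In this section $H$ is the dual of an invariant metric and the generators satisfy \eqref{eq:C}. Consider the vector fields
\[
\delta_j:=-q_j^{-1}\nabla q_j,\qquad \delta_t:=\sum_jt_j\delta_j=-i\,\theta_t^\sharp,
\]
which act as derivations of $A$. By \eqref{eq:C},
\begin{equation}\label{eq:delta}
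\delta_tq^\nu=C(t,\nu)q^\nu,\qquad H(\theta_t)=C(t,t).
\end{equation}
For $Z\in\g_\C$, the Lie derivative of the closed form $\theta_t$ along $Z$ is $d(\theta_t(Z))$. Since $Z$ preserves the metric and $H(\theta_t)$ is constant,
\begin{equation}\label{eq:Noether}
\delta_t\big(\theta_t(Z)\big)=0,\qquad [Z,\delta_t]=-i\nabla\big(\theta_t(Z)\big).
\end{equation}

Treat $t$ as a variable, and write $\delta:=\sum_jt_j\delta_j$ for the resulting $\cO$-linear derivation of $A\otimes\cO$. By \eqref{eq:Noether}, it annihilates the functions $y_\gamma$. By \eqref{eq:delta} and Lemma~\ref{lem:local}(b), every $k\in A\otimes\cO$ is therefore a finite sum
\begin{equation}\label{eq:frequencies}
k=\sum_\omega k_\omega,\qquad k_\omega\in A\otimes\cO,\qquad\delta k_\omega=\omega k_\omega,
\end{equation}
where the $\omega$ are distinct linear forms on $\C^s$. This decomposition is unique, because $A\otimes\cO$ is a free module over the domain $\cO$. We call $\omega$ a \emph{frequency} of $k$ if $k_\omega\ne0$.

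\begin{lemma}\label{lem:grading}
Fix $n\in N$. For $\lambda\in\C$, let $A^\lambda$ be the space of those $k\in A$ whose frequencies all satisfy $\omega(n)=\lambda$. Then $A=\bigoplus_\lambda A^\lambda$. Each $A^\lambda$ is stable under $\delta_1,\dots,\delta_s$, and $\delta_n-\lambda$ is locally nilpotent on it.
\end{lemma}

The proof follows the idea of the Motzkin--Taussky theorem \cite{MT55}, in the form given in \cite[Chapter~II, \S2]{Kato}: a spectral projection that is homogeneous of degree zero and has no poles is constant.

\begin{proof}
For $k\in A\otimes\cO$, set $\pi_\lambda k:=\sum_{\omega(n)=\lambda}k_\omega$. The projection $\pi_\lambda$ is $\cO$-linear and commutes with $\delta$. We claim that it preserves $A$.

Let $k\in A$. Taking products over the frequencies of $k$, define two elements of $\C[t][z]$ by
\[
p_1(z):=\prod_{\omega(n)=\lambda}(z-\omega),\qquad p_2(z):=\prod_{\omega(n)\ne\lambda}(z-\omega).
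\]
We may assume that both have positive degree, since otherwise $\pi_\lambda k\in\{0,k\}$. Their resultant $R\in\C[t]$ satisfies $R(n)\neq0$ and $R=r_1p_1+r_2p_2$ for some $r_1,r_2\in\C[t][z]$. As $p_1(\delta)\pi_\lambda k=0$ and $p_2(\delta)(k-\pi_\lambda k)=0$, we obtain
\[
R\,\pi_\lambda k=r_2(\delta)p_2(\delta)k\in A\otimes\C[t].
\]
Expand $\pi_\lambda k$ in a basis of $A$. The coefficients lie in $\cO$, so their denominators are products of root forms. No root form divides $R$, because root forms vanish at $n$. The coefficients are therefore polynomials.

For $c\in\C\setminus\{0\}$, the substitution $t\mapsto ct$ fixes $k$ and preserves each eigenspace in \eqref{eq:frequencies}. By uniqueness, it fixes $\pi_\lambda k$. The coefficients are thus constant, which proves the claim and the decomposition of $A$.

For $k\in A$, we can now compare the coefficients of $t_j$ in $\pi_\lambda\delta k=\delta\pi_\lambda k$. This gives $\pi_\lambda\delta_jk=\delta_j\pi_\lambda k$. Finally, if $k\in A^\lambda$, then $p_1(\delta)k=0$ in $A\otimes\C[t]$. Evaluating at $t=n$ gives $(\delta_n-\lambda)^{\deg p_1}k=0$.
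\end{proof}

Let $V_j$ be the span of the translates of $q_j$, and let $\mathcal F_j$ be the set of frequencies of its elements. This set is finite and nonempty.

\begin{lemma}\label{lem:congruent}
If $\omega\in\mathcal F_j$ and $n\in N$, then $\omega(n)=C(n,e_j)$.
\end{lemma}

\begin{proof}
Fix $n\in N$. Since $q_j\in A^{C(n,e_j)}$, it suffices to show that $\g_\C$ preserves each space $A^\lambda$.

Suppose that $Z\in\g_\C$ is such that $[Z,\delta_n]$ preserves every $A^\lambda$. For $\lambda'\neq\lambda$, the map $\pi_{\lambda'}Z:A^\lambda\to A^{\lambda'}$ then commutes with $\delta_n$. It vanishes, because $\delta_n-\lambda$ is locally nilpotent on $A^\lambda$ and injective on $A^{\lambda'}$. Hence $Z$ preserves every $A^\lambda$. We check this condition on generators of $\g_\C$.

If $Z$ belongs to $\ft_\C$ or is a positive root vector, then $\theta_n(Z)=0$, since $\alpha(n)=0$. Thus $[Z,\delta_n]=0$ by \eqref{eq:Noether}.

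Let $\gamma$ be a simple root and set $y:=\theta_n(F_\gamma)$. For every simple root $\gamma'$, one has $[E_{\gamma'},F_\gamma]\in\ft_\C$. As $\theta_n$ is closed,
\[
E_{\gamma'}y=F_\gamma\big(\theta_n(E_{\gamma'})\big)+\theta_n([E_{\gamma'},F_\gamma])=0.
\]
So $y\in A^+$. Moreover, $\delta_ny=0$ by \eqref{eq:Noether}. By \eqref{eq:delta}, we can write $y=\sum_\nu b_\nu q^\nu$, with constants $b_\nu$ and with $C(n,\nu)=0$ for each $\nu$ in the sum. Therefore
\[
[F_\gamma,\delta_n]=-i\nabla y=i\sum_\nu b_\nu q^\nu\delta_\nu .
\]
The derivations $\delta_\nu$ preserve $A^\lambda$ by Lemma~\ref{lem:grading}. Multiplication by $q^\nu$ adds $C(\cdot,\nu)$ to the frequencies, so it preserves $A^\lambda$ as well.
\end{proof}

\begin{lemma}\label{lem:Killing}
Let $\sigma_j:=|\mathcal F_j|^{-1}\sum_{\omega\in\mathcal F_j}\omega$. There is a $G$-invariant complex Killing field $Y_j$ on $M$ such that $Y_jq^\nu=i\sigma_j(\nu)q^\nu$ for all $\nu\in\N_0^s$.
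\end{lemma}

\begin{proof}
For $k\in V_j$ and $l\ge0$, use the Levi-Civita connection to define
\[
P_l(k)(\xi):=(-i)^l(\nabla^lk)(\xi^\sharp,\dots,\xi^\sharp),\qquad\xi\in T^*X.
\]
This function is polynomial on the fibres, and it depends linearly and equivariantly on $k$. The form $\theta_t$ is closed and has constant length, so $\nabla_{\delta_t}\delta_t=0$. Hence $P_l(k)(\theta_t(x))=(\delta_t^lk)(x)$.

Restrict $P_l(k)$ to $T_o^*X$ and regard it as an element of $\cP\subset\mathbb L$. Equivariance and \eqref{eq:frequencies} give
\begin{equation}\label{eq:moments}
P_l(k)=\sum_{\omega\in\mathcal F_j}\omega^l\,a_\omega(k),\qquad
a_\omega(k)(g,t):=(\mathcal L_gk)_\omega(go,t).
\end{equation}
None of the linear maps $a_\omega:V_j\to\mathbb L$ is zero, since each $\mathcal L_g$ is invertible on $V_j$.

Set $D:=|\mathcal F_j|$. By \eqref{eq:moments} and the Vandermonde determinant, a monic polynomial $\sum_{r=0}^Dc_rz^r\in\mathbb L[z]$ satisfies
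\[
\sum_{r=0}^Dc_rP_{l+r}(k)=0,\qquad l\ge0,\quad k\in V_j,
\]
if and only if it equals $\prod_{\omega\in\mathcal F_j}(z-\omega)$. This linear system for $c_0,\dots,c_{D-1}$ has coefficients in $\mathbb K$ and a unique solution over $\mathbb L$. The solution thus lies in $\mathbb K^D$, and in particular $\sigma_j\in\mathbb K$.

Integrality follows from Fatou's classical argument for recurrent sequences. Fix $\omega\in\mathcal F_j$ and choose $k$ with $a_\omega(k)\ne0$. Lagrange interpolation in \eqref{eq:moments} provides $b_0,\dots,b_{D-1}\in\mathbb L$, independent of $l$, such that
\[
\omega^l=\sum_{r=0}^{D-1}b_rP_{l+r}(k),\qquad l\ge0.
\]
Hence $\cP[\omega]$ is contained in a finitely generated module over the Noetherian ring $\cP$. So $\omega$ is integral over $\cP$, and therefore $\sigma_j$ is integral too.

Lemma~\ref{lem:descent}, with $d=1$, now gives an invariant complex vector field $Y_j$ such that $\theta_t(Y_j)=\sigma_j(t)$. This is the stated action on monomials. It also shows that $Y_j$ preserves every $\theta_t$. Since $H(\theta_t)$ is constant, the Lie derivative of $H$ along $Y_j$ vanishes on $\mathcal N$. This derivative is $G_\C$-invariant, so it is zero by Lemma~\ref{lem:dense}.
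\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generators}]
A torus $S$ of isometries commuting with $G$ preserves the finite-dimensional spaces $\cR_\alpha$ and $\cR_\alpha^+$. Thus $G$ and $G\times S$ have the same algebras $\cR$ and $\cR^+$. The highest-weight functions of $G\times S$ are the highest-weight functions of $G$ that are eigenvectors of $S$. If (ii) holds, choose generators of this kind and apply Theorem~\ref{thm:identity} to $G\times S$. This gives (i).

Assume (i). Let $L$ be the identity component of the group of isometries commuting with $G$, and let $S$ be a maximal torus of this compact group. The action of $L$ on $\cR$ extends to an action of $L_\C$ by algebra automorphisms that commute with $G$ and preserve $\Gamma$.

The fields $Y_j$ of Lemma~\ref{lem:Killing} belong to the Lie algebra of $L_\C$. They are simultaneously diagonalizable on $\cR^+$, and hence on $\cR$. They are thus commuting semisimple elements, and some element of $L_\C$ conjugates all of them into the Lie algebra of $S_\C$. Applying this element to the $q_j$ changes neither their weights nor $C$. We may therefore assume that the $Y_j$ belong to the Lie algebra of $S_\C$.

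Let $f$ be a highest-weight function of $G\times S$. It is a combination of monomials $q^\nu$ on which $\alpha(\nu),\sigma_1(\nu),\dots,\sigma_s(\nu)$ take fixed values. If $\nu,\nu'$ are two such exponents, then $\nu-\nu'\in N$, and Lemma~\ref{lem:congruent} gives
\[
C(\nu-\nu',e_j)=\sigma_j(\nu-\nu')=0,\qquad 1\le j\le s.
\]
So $C(\nu,\nu')$ has the same value $c$ for all pairs of these exponents, and $\Gamma(f,f)=-cf^2$. By Theorem~\ref{thm:identity}, the metric is $(G\times S)$-g.o.
\end{proof}

\section{From multiplicative systems to homogeneity}

We no longer assume that $G$ is transitive.

\begin{lemma}\label{lem:transitive}
Let $\cM$ be a multiplicative system for $G$. There is a torus $S_0$ of isometries commuting with $G$ such that $G\times S_0$ is transitive and $\cM$ is a multiplicative system for $G\times S_0$.
\end{lemma}

\begin{proof}
The eigenspaces of $\Delta$ are finite-dimensional and mutually orthogonal. Each of them is therefore spanned by the translates of the elements of $\cM$ that it contains. By complete reducibility,
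\begin{equation}\label{eq:span}
\begin{gathered}
\text{every highest-weight eigenfunction is a linear combination}\\
\text{of elements of $\cM$ of the same weight.}
\end{gathered}
\end{equation}

Let $\cM_0$ consist of the $G$-invariant elements of $\cM$, and let $\phi\in\cM_0$. By \eqref{eq:span}, $\bar\phi$ is a combination of elements of $\cM_0$. Hence $\int_M\phi\phi'\neq0$ for some $\phi'\in\cM_0$. The product $\phi\phi'$ is an eigenfunction with nonzero mean, so it is a nonzero constant. In particular, $\phi$ has no zeros.

Both $\phi$ and $\phi^2$ are eigenfunctions, so $\dv(\phi^{-1}\nabla\phi)$ is constant by \eqref{eq:product}. This constant is zero by the divergence theorem. Taking real parts shows that $\log|\phi|$ is harmonic, and hence constant; compare \cite{MR24}. Consequently,
\[
Y_\phi:=(i\phi)^{-1}\nabla\phi
\]
is a real $G$-invariant vector field.

For $f\in\cM$, identity \eqref{eq:product} gives $Y_\phi f\in\C f$. Thus $Y_\phi$ acts as a scalar on the span of the translates of $f$. The fields $Y_\phi$ therefore commute with each other and with $\Delta$ on finite sums of eigenfunctions, and by density on $C^\infty(M)$. So they are commuting Killing fields. Let $S_0$ be the closure of the group that they generate. It is a torus, it commutes with $G$, and it acts on each $f\in\cM$ by a character. Hence $\cM$ is a multiplicative system for $G\times S_0$.

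If $\phi\in\cM_0$ is $S_0$-invariant, then $0=Y_\phi\phi=i|Y_\phi|^2\phi$, so $\phi$ is constant. By \eqref{eq:span} for $G\times S_0$, all invariant eigenfunctions of this group are constant. The same then holds for all its invariant functions in $L^2$. Applying this to the distance from an orbit shows that there is only one orbit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cM$ be a multiplicative system for $G$, and let $G_1:=G\times S_0$ be given by Lemma~\ref{lem:transitive}. The spaces $\cR_\alpha^+$ of $G_1$ are finite-dimensional and stable under $\Delta$. By \eqref{eq:span}, $\cM$ spans $\cR^+$. This algebra is finitely generated, so it has finitely many nonconstant generators in $\cM$. They satisfy \eqref{eq:C} by \eqref{eq:product}. Theorem~\ref{thm:generators} gives a torus $S_1$ of isometries commuting with $G_1$ such that $m$ is $(G_1\times S_1)$-g.o. We take $S:=S_0S_1$.

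Conversely, let $m$ be $(G\times S)$-g.o. Then $G\times S$ is transitive. Its highest-weight functions are closed under products, and they are eigenfunctions by Theorem~\ref{thm:identity}. Since $S$ acts on each of them by a character, their $G$-translates span $\cR$, which is dense in $L^2$. They form a multiplicative system for $G$.
\end{proof}

\section{Finite saturation on geodesic orbit spaces}

We use the following criterion, which combines \cite[Lemma~3.1, Theorem~2.1 and Proposition~1.1]{Par26} and does not require a normal metric. Let $\mathcal W\subset C^\infty(M,\R)$ be a finite-dimensional space that contains $1$ and is invariant under a compact transitive group of isometries. Suppose that the smallest real vector space containing $\mathcal W$ and stable under $\Gamma$ is dense in $L^2(M,\R)$. Then \eqref{eq:Sch}, with a basis of $\mathcal W$ as controlled potentials, is $L^2$-STAC for every $V\in L^\infty(M,\R)$.

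The finiteness argument of \cite[Lemma~3.2]{Par26} uses a positive definite form. By Remark~\ref{rem:Berger}, this is not available here, but positivity of the diagonal suffices.

\begin{proof}[Proof of Corollary~\ref{cor:control}]
By \eqref{eq:max}, $C_{jj}>0$ for every $j$. If $\nu\in\mathcal J$, then $C(\nu,e_j)=C_{jj}$ for all $j$ in the support of $\nu$. For $\nu,\nu'\in\mathcal J$ with the same support, the symmetry of $C$ gives
\[
\sum_j\nu_j'C_{jj}=C(\nu,\nu')=\sum_j\nu_jC_{jj}.
\]
Each support therefore carries only finitely many elements of $\mathcal J$. So $\mathcal J$ is finite and $\mathcal W$ is finite-dimensional.

We conclude by the induction of \cite[Theorem~4.1]{Par26}. Let $\mathcal A$ be the complexification of the smallest real space containing $\mathcal W$ and stable under $\Gamma$. It is $G$-invariant, and it contains $1$ and every $q^\nu$ with $\nu\in\mathcal J$. In particular, it contains the $q_j$. If $\nu\neq0$ and $\nu\notin\mathcal J$, there is $j$ with $\nu_j>0$ and $C(\nu-e_j,e_j)\ne0$, and
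\[
\Gamma(q^{\nu-e_j},q_j)=-C(\nu-e_j,e_j)\,q^\nu .
\]
Induction on $\sum_j\nu_j$ yields $\cR^+\subset\mathcal A$, and invariance yields $\cR\subset\mathcal A$. Since $\cR$ is dense in $L^2$, the criterion applies.
\end{proof}

\end{document}
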